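# The weights that admit optimal conjugate-gradient-type methods for strictly convex quadratic minimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Oviedo, Andreani and Raydan described a family of methods that use $k$ products with the Hessian $A$ to minimize, over the $k$-th Krylov subspace, a convex combination of a strictly convex quadratic and its squared gradient norm. We prove a converse. Among all squared error norms defined by a continuous positive function of $A$, their merit functions are, up to scaling, the only ones whose Krylov minimum a deterministic method with $k$ products can match on every positive definite problem. Matching it within a constant factor is possible exactly for the norms equivalent to these. With $k+d$ products the same holds for the polynomial weights of degree at most $2d+1$.

We also find the unavoidable loss in the squared $A^s$-norm. Suppose that the spectrum lies in $[1,\kappa]$, with $\kappa\ge4(d+1)^2$ and $0\le s\le 2d+2$. Then the best deterministic factor has order $(\kappa/(d+1)^2)^{\gamma(s)}$, uniformly in $k$. Here $\gamma(s)=1-s$ for $s\le1$, and $\gamma(s)=\beta(1-\beta)/\min\{s,2\}$ for $s\ge1$ with fractional part $\beta$. For $1<s<2$ and $d=0$, this order is attained by choosing the parameter of the family from the data, and by no parameter fixed in advance. Weaker forms of the lower bounds hold for randomized methods. All results assume exact arithmetic.

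**Keywords** Conjugate gradient methods · Strictly convex quadratics · Instance optimality · Lower bounds · Moment problems

## 1 Introduction

Consider the problem

$$\min_{x\in\mathbb R^n} f(x)=\tfrac12x^\top Ax-x^\top b, \tag{1}$$

with $A$ symmetric and positive definite, and let $x^*=A^{-1}b$. In large applications $A$ is available only through matrix-vector products. We start from $x_0=0$ and write $\mathcal K_k=\operatorname{span}\{b,Ab,\dots,A^{k-1}b\}$.

With $k$ products, the conjugate gradient (CG) method [11] minimizes $f$ on $\mathcal K_k$. At the same cost, MINRES [15] and the delayed weighted gradient method (DWGM) [2, 14] minimize $\|\nabla f\|_2$ on $\mathcal K_k$. Oviedo, Andreani and Raydan [13] joined these cases by a family, called GDWGM, whose member with parameter $\mu\in[0,1]$ minimizes $(1-\mu)(f(x)-f(x^*))+\mu\|\nabla f(x)\|_2^2$. All these merit functions have the form

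$$F_\phi(x)=\tfrac12(x-x^*)^\top A\,\phi(A)(x-x^*), \tag{2}$$

with the weight $\phi(\lambda)=(1-\mu)+2\mu\lambda$. Other weights are just as natural. The weight $\lambda^{s-1}$ gives the squared $A^s$-norm of the error, which for elliptic problems is a discrete Sobolev norm. The weight $r/(\lambda+r)$ gives the Moreau envelope of $f$, of which the GDWGM merit function is a simplified version [13, Remark 2]. We ask which weights admit an optimal method, and how much must be lost for the others.

The Faber–Manteuffel theorem [9] says when optimal iterates obey a short recurrence. It excludes no weight in (2), since $A$ is self-adjoint in each of these inner products. The obstacle is the computability of the coefficients, as Ashby, Manteuffel and Saylor [3] pointed out. Polynomial weights are known to be computable with a few additional products; see [3] and the Lanczos-OR method [4].

For other norms, recent work compares the Lanczos iterate with the best point of $\mathcal K_k$ [1, 5, 16]. The strongest result is due to Chen and Persson [5]. For CG and condition number $\kappa$, it bounds the ratio of squared $A^s$-norms by $\Psi(\kappa^{|s-1|})$, where

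$$\Psi(t)=\frac{(1+t)^2}{4t}.$$

Their lower bounds concern the Lanczos iterate only. The lower bounds for arbitrary methods in [7, 8, 12, 17] concern the worst-case number of products needed for a given accuracy. They do not compare a method with the Krylov minimum of each individual problem.

In this work we make that comparison for arbitrary methods. Let $\Delta_m(\phi)\in[1,\infty]$ be the infimum of the numbers $D$ such that $q\le\phi\le Dq$ on $(0,\infty)$ for some polynomial $q$ of degree at most $m$. Let $\mathcal C$ be the best factor within which a deterministic method with $k+d$ products can match $\min_{\mathcal K_k}F_\phi$ on all problems (1). The method may use unlimited storage and may leave the Krylov subspace. Our main result, Theorem 2, states that for every continuous positive weight and every $k$,

$$\Psi\Big(\sqrt{\Delta_{2d+1}(\phi)}\Big)\le\mathcal C\le\Psi\big(\Delta_{2d+1}(\phi)\big). \tag{3}$$

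The lower bound is the new part. For $d=0$ it shows that the merit functions of [13] form the complete list of those that can be minimized with one product per iteration.

Our second result, Theorem 3, concerns the $A^s$-norms. For spectra in $[1,\kappa]$, with $\kappa\ge4(d+1)^2$ and $0\le s\le2d+2$, the best deterministic factor has order $(\kappa/(d+1)^2)^{\gamma(s)}$, where

$$\gamma(s)=\begin{cases}1-s,&0\le s\le1,\\[2pt] \dfrac{\beta(1-\beta)}{\min\{s,2\}},&s\ge1,\quad\beta=s-\lfloor s\rfloor.\end{cases} \tag{4}$$

For noninteger $s>1$ the upper bound comes from new methods. For example, when $s=3/2$ and $d=0$, CG and MINRES lose a factor of order $\kappa^{1/2}$, and the best fixed member of the family loses $\kappa^{1/4}$. Our rule for $\mu$ loses $\kappa^{1/6}$, which is optimal.

Section 2 fixes the model and derives the methods, and Section 3 analyzes them. Section 4 contains the lower bounds and the two main theorems. Examples follow in Section 5, and open questions in Section 6.

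## 2 Derivation of the methods

A *weight* is a continuous function $\phi:(0,\infty)\to(0,\infty)$. Fix a weight, an interval $\Lambda\subseteq(0,\infty)$ of positive length, and integers $k\ge1$ and $d\ge0$. Put $N=k+d$.

A *method with $N$ products* knows these data and $b$. It chooses vectors $u_1,\dots,u_N$ in turn, learns $Au_i$ after choosing $u_i$, and returns any $x\in\mathbb R^n$. We denote by $\mathcal C_{k,d}(\phi,\Lambda)$ the infimum of the constants $C$ for which some deterministic method achieves

$$F_\phi(x)\le C\min_{x'\in\mathcal K_k}F_\phi(x') \tag{5}$$

for all $n$, all $b$, and all $A$ with spectrum in $\Lambda$. We define $\mathcal C^{\rm ran}_{k,d}(\phi,\Lambda)$ in the same way for measurable randomized methods that achieve (5) with probability at least $2/3$ on each problem.

Measures are finitely supported, positive and nonzero, unless they are called signed. Let $\Pi_k$ be the space of real polynomials of degree at most $k$, and let $\Pi_k^1=\{p\in\Pi_k:p(0)=1\}$. The spectral measure $\sigma$ of $(A,b)$ is defined by $\int g\,d\sigma=b^\top g(A)b$. The residuals $b-Ax$ of the points $x\in\mathcal K_k$ are the vectors $p(A)b$ with $p\in\Pi_k^1$, and

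$$2F_\phi(x)=J_\sigma(p):=\int p(\lambda)^2\,\frac{\phi(\lambda)}{\lambda}\,d\sigma(\lambda).$$

We write $J_{\sigma,k}=\min_{\Pi_k^1}J_\sigma$. The vectors $b,Ab,\dots,A^Nb$ determine the moments of $\sigma$ of orders $0,\dots,2N$.

The first method replaces $\phi$ by a polynomial. The following lemma is essentially known: its first assertion is in [4], and its second follows the arguments given for CG in [5].

**Lemma 1** *Let $q\in\Pi_{2d+1}$ be positive on $\Lambda$, and let $D=\sup_\Lambda(\phi/q)/\inf_\Lambda(\phi/q)$ be finite. The minimizer $x$ of $F_q$ on $\mathcal K_k$ can be computed with $N$ products. The least constant for which it always satisfies (5) is $\Psi(D)$.*

*Proof* The normal equations involve moments of order at most $(2k-1)+(2d+1)=2N$.

Use the inner product of $Aq(A)$, in which $B=\phi(A)q(A)^{-1}$ is self-adjoint and $e=x-x^*$ is orthogonal to $\mathcal K_k$. For $e'=x'-x^*$ with $x'\in\mathcal K_k$,

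$$\langle e,e\rangle^2=\langle e,e'\rangle^2\le\langle e,B^{-1}e\rangle\langle e',Be'\rangle .$$

The Kantorovich inequality $\langle e,Be\rangle\langle e,B^{-1}e\rangle\le\Psi(D)\langle e,e\rangle^2$ now gives (5) with $C=\Psi(D)$.

Conversely, let $\sigma$ have $k+1$ atoms $\lambda_i$, with masses $\sigma_i$ and Lagrange polynomials $L_i$. The constraint $p(0)=1$ reads $\sum_iL_i(0)p(\lambda_i)=1$. Minimizing under this constraint, first with $q$ and then with $\phi$, shows that the ratio in (5) equals

$$\Big(\sum_i w_i\frac{\phi(\lambda_i)}{q(\lambda_i)}\Big)\Big(\sum_i w_i\frac{q(\lambda_i)}{\phi(\lambda_i)}\Big),\qquad w_i\propto\frac{L_i(0)^2\lambda_i}{\sigma_iq(\lambda_i)},\quad\sum_iw_i=1.$$

Every positive probability vector $w$ occurs. The ratio approaches $\Psi(D)$ when $w$ concentrates equally on two points where $\phi/q$ is nearly largest and nearly smallest. □

The second method is designed for the norms between those of CG and MINRES. It selects a member of the GDWGM family after the products have been computed.

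---

**Algorithm 1** GDWGM with an adaptive parameter.

**Require:** $b$, $k\ge1$, $s\in(1,2)$, and an upper bound $\bar\lambda$ for the spectrum of $A$.

1. Run $k$ steps of CG from $x_0=0$, obtaining iterates $x_i$ and gradients $g_i$. If some $g_i=0$, return $x_i$.
2. For $y>0$, let $x(y)$ minimize $\|\nabla f(x)\|_2^2+2y\,(f(x)-f(x_k))$ on $\mathcal K_k$, and let $\Phi(y)$ be the minimum value.
3. Choose $y\in(0,\bar\lambda]$ minimizing $y^{1-2/s}\,\Phi(y)$, and return $x(y)$.

---

**Remark 1** The point $x(y)$ is the GDWGM iterate with $\mu=1/(1+2y)$. Steps 2 and 3 need no further products. Indeed, write $x=\sum_{i=0}^k(t_i-t_{i-1})x_i$ with $t_{-1}=0$ and $t_k=1$. The CG gradients are orthogonal and the CG steps are conjugate, so the function in Step 2 equals

$$\sum_{i=0}^k(t_i-t_{i-1})^2\|g_i\|_2^2+2y\sum_{i=0}^{k-1}t_i^2\,\big(f(x_i)-f(x_{i+1})\big).$$

Each value $\Phi(y)$ therefore costs one tridiagonal solve of order $k$.

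From now on, the constants implied by $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $s$, or on $\beta$ where no $s$ is present.

## 3 Near-optimality analysis

We begin with a model problem. Let $0<\beta<1$ and $0<\varepsilon\le1$, and let $\sigma$ be a measure on $[\varepsilon,\infty)$ with more than $k$ atoms. Put

$$J(p)=\int p^2\,(1+\lambda^{\beta-1})\,d\sigma,\qquad J_*=\min_{\Pi_k^1}J .$$

As in [5, 16], we use the Stieltjes representation

$$\lambda^{\beta-1}=C_\beta\int_0^\infty\frac{t^{\beta-1}}{\lambda+t}\,dt,\qquad C_\beta>0. \tag{6}$$

Let $\pi\in\Pi_k^1$ be the CG residual polynomial, which is orthogonal to $\Pi_{k-1}$ in $L^2(\sigma)$. Scale $\sigma$ so that $\int\pi^2d\sigma=1$. The zeros $\theta_1,\dots,\theta_k\ge\varepsilon$ of $\pi$ are simple, and the Gauss rule with these nodes is exact on $\Pi_{2k-1}$; see [10]. Define

$$\pi_i=\frac{\pi}{1-\lambda/\theta_i},\qquad a_i=\Big(\int\pi_i^2\,d\sigma\Big)^{-1},$$

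$$H(t)=1+\sum_{i=1}^k\frac{a_i\theta_i}{\theta_i+t},\qquad G(t)=\int\frac{\pi^2\,d\sigma}{\lambda+t}.$$

Both $H$ and $G$ decrease on $[0,\infty)$. The moments of orders $0,\dots,2k$ determine all these objects except $G$. We expand $p\in\Pi_k$ as $p=c_0\pi+\sum_{i=1}^kc_i\pi_i$, so that $p(0)=\sum_{i=0}^kc_i$, and we set

$$h_p(t)=\frac{p(-t)}{\pi(-t)}=c_0+\sum_{i=1}^k\frac{c_i\theta_i}{\theta_i+t}.$$

**Lemma 2** *The following statements hold for $p\in\Pi_k$.*

a. $R(p):=\int p^2d\sigma=c_0^2+\sum_{i=1}^k c_i^2/a_i$.

b. *For $t\ge0$,*
$$\int\frac{p^2\,d\sigma}{\lambda+t}=\sum_{i=1}^k\frac{c_i^2}{a_i(\theta_i+t)}+h_p(t)^2G(t).$$

c. *For $t>0$, $G(t)\le 1/(tH(t))$.*

d. *For $y>0$, the minimum of $R(p)+y\int(p^2-\pi^2)\lambda^{-1}d\sigma$ on $\Pi_k^1$ is $1/H(y)$. The minimizer $p_y$ has positive coefficients $c_0,\dots,c_k$.*

*Proof* (a) Each $\pi_i$ is orthogonal to $\pi$. For $i\ne l$, the product $\pi_i\pi_l\in\Pi_{2k-2}$ vanishes at all the Gauss nodes.

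(b) Apply the Gauss rule to $(p^2-h_p(t)^2\pi^2)/(\lambda+t)\in\Pi_{2k-1}$. The Gauss weight at $\theta_i$ is $1/(a_i\pi_i(\theta_i)^2)$, and $p(\theta_i)=c_i\pi_i(\theta_i)$.

(c) Take $c_0=1$ and $c_i=a_i$, so that $h_p=H$. Since $t\int p^2d\sigma/(\lambda+t)\le R(p)$, items (a) and (b) give

$$tH(t)^2G(t)\le1+\sum_ia_i-\sum_i\frac{a_it}{\theta_i+t}=H(t).$$

(d) By (b) at $t=0$, the function equals $c_0^2+\sum_{i\ge1}c_i^2(\theta_i+y)/(a_i\theta_i)$. Under $\sum_{i\ge0}c_i=1$, its minimum $1/H(y)$ is attained at $c_0=1/H(y)$ and $c_i=a_i\theta_i/((\theta_i+y)H(y))$. □

Combining (6) with Lemma 2 splits $J$ into two known terms and one unknown term:

$$J(p)=R(p)+S(p)+C_\beta\int_0^\infty h_p(t)^2G(t)\,t^{\beta-1}dt,\qquad S(p)=\sum_{i=1}^k\frac{c_i^2\theta_i^{\beta-1}}{a_i}. \tag{7}$$

The next lemma shows that the minimizer of $J$ must itself pay an initial part of the unknown term. Put

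$$\Gamma(y)=\int_0^yG(t)\,t^{\beta-1}dt,\qquad Z(t)=t^{1-\beta}+\sum_{i=1}^ka_i\min\{t,\theta_i\}^{1-\beta}.$$

The function $Z$ increases continuously from $0$ to $\infty$. Away from the nodes,

$$Z'(t)=(1-\beta)t^{-\beta}\Big(1+\sum_{\theta_i>t}a_i\Big)\le2(1-\beta)\,t^{-\beta}H(t). \tag{8}$$

**Lemma 3** *The following statements hold.*

a. *If $p\in\Pi_k^1$ has nonnegative coefficients $c_i$ and $0<y\le1$, then $J(p)\lesssim y^{\beta-1}R(p)+S(p)+\Gamma(y)$.*

b. $J_*\ge\max\{1/Z(1),\ \varepsilon^\beta G(0)\}$.

c. *There is $z\ge\varepsilon$ such that $Z(z)\ge1/(4J_*)$ and $\Gamma(z)\lesssim J_*$.*

*Proof* (a) In (7), use $0\le h_p\le1$ for $t\le y$, and $h_p(t)^2G(t)\le R(p)/t$ for $t\ge y$.

(b) Let $p$ minimize $J$. By the Cauchy–Schwarz inequality,

$$1=\Big(\sum_{i=0}^kc_i\Big)^2\le Z(1)\,\big(R(p)+S(p)\big)\le Z(1)J_* .$$

Also $J_*\ge\varepsilon^\beta\int p^2\lambda^{-1}d\sigma\ge\varepsilon^\beta G(0)$, by Lemma 2(b).

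(c) For the same $p$,

$$(1-h_p(t))^2=\Big(\sum_{i=1}^k\frac{c_it}{\theta_i+t}\Big)^2\le S(p)\sum_{i=1}^k\frac{a_i\theta_i^{1-\beta}t^2}{(\theta_i+t)^2}\le J_*Z(t).$$

Let $Z(z_0)=1/(4J_*)$. Then $h_p\ge1/2$ on $[0,z_0]$, so (7) gives $\Gamma(z_0)\lesssim J_*$. By (b), $\Gamma(\varepsilon)\le G(0)\varepsilon^\beta/\beta\lesssim J_*$. Take $z=\max\{z_0,\varepsilon\}$. □

**Proposition 1** *In the model problem, the following statements hold.*

a. *Let $\alpha=(1-\beta)/(1+\beta)$, and let $y$ maximize $t^\alpha H(t)$ on $(0,1]$. Then*
$$J(p_y)\lesssim\varepsilon^{-\beta(1-\beta)/(1+\beta)}J_*.$$

b. *From $\varepsilon$ and the moments of $\sigma$ of orders $-1,0,\dots,2k$, one can determine $p\in\Pi_k^1$ with*
$$J(p)\lesssim\varepsilon^{-\beta(1-\beta)/2}J_*.$$

*Proof* Let $z$ be as in Lemma 3(c). Both parts use the identity

$$\int_0^\infty\min\{X,Y/t\}\,t^{\beta-1}dt=\frac{X^{1-\beta}Y^\beta}{\beta(1-\beta)},\qquad X,Y>0. \tag{9}$$

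(a) Put $\gamma=\beta(1-\beta)/(1+\beta)=1-\beta-\alpha$ and $B=y^\alpha H(y)$. Since $H(t)\le Bt^{-\alpha}$ on $(0,1]$, (8) gives

$$Z(t)\lesssim Bt^\gamma,\qquad0<t\le1. \tag{10}$$

Hence $1/B\lesssim J_*$, by Lemma 3(b). Moreover,

$$y^\alpha H(0)\ge B\ge\varepsilon^\alpha H(\varepsilon)\ge\varepsilon^\alpha H(0)/2,$$

so $y\gtrsim\varepsilon$. From $\theta^{\beta-1}\le y^{\beta-1}(1+y/\theta)$ and Lemma 2(d), we get

$$y^{\beta-1}R(p_y)+S(p_y)\le\frac{2y^{\beta-1}}{H(y)}=\frac{2y^{-\gamma}}{B}\lesssim\varepsilon^{-\gamma}J_* .$$

By Lemma 3(a), it remains to bound $\Gamma(y)$. If $y\le z$, then $\Gamma(y)\lesssim J_*$. Otherwise $z<1$, and (10) at $t=z$ gives $1/B\lesssim z^\gamma J_*$. For $z\le t\le y$ we then have

$$G(t)\le G(z)\le\beta z^{-\beta}\Gamma(z)\lesssim z^{-\beta}J_*,\qquad G(t)\le\frac1{tH(y)}\le\frac1{tB}\lesssim\frac{z^\gamma J_*}{t}.$$

By (9),

$$\Gamma(y)-\Gamma(z)\lesssim z^{\beta\gamma-\beta(1-\beta)}J_*=z^{-\gamma}J_*\le\varepsilon^{-\gamma}J_*.$$

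(b) Now put $\gamma=\beta(1-\beta)/2$. The moment of order $-1$ determines $G(0)$, and hence the number

$$X=\max\{1/Z(1),\varepsilon^\beta G(0)\}\le J_*.$$

Define $y\in(0,1)$ by $Z(y)=\varepsilon^\gamma/(2X)$, and take

$$c_0=\frac{y^{1-\beta}}{Z(y)},\qquad c_i=\frac{a_i\min\{y,\theta_i\}^{1-\beta}}{Z(y)}.$$

Then $p\in\Pi_k^1$ and $y^{\beta-1}R(p)+S(p)\le2/Z(y)\le4\varepsilon^{-\gamma}J_*$.

Again only $\Gamma(y)$ remains, and we may assume $y>z$. Then $Z(y)\ge1/(4J_*)$, that is, $X\le2\varepsilon^\gamma J_*$. By (8),

$$\frac1{2X}\le Z(1)-Z(y)\le2H(y).$$

Thus $G(t)\le\min\{\varepsilon^{-\beta}X,4X/t\}$ for $t\le y$. By (9), $\Gamma(y)\lesssim\varepsilon^{-2\gamma}X\lesssim\varepsilon^{-\gamma}J_*$. □

The additional products enter through a standard Chebyshev approximation.

**Lemma 4** *For $0\le\beta<1$ and $m\ge0$, there is $q\in\Pi_m$ with $\frac23\le q(\lambda)(1+\lambda)^{1-\beta}\le\frac43$ on $[0,(m+1)^2]$.*

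*Proof* Let $L=(m+1)^2$, and let $T$ be the Chebyshev polynomial of degree $m+1$. For $t\ge1$, put

$$r_t(\lambda)=\frac1{\lambda+t}\Big(1-\frac{T(1-2\lambda/L)}{T(1+2t/L)}\Big)\in\Pi_m .$$

By convexity, $T(1+2t/L)\ge1+2t\ge3$. So $r_t$ approximates $1/(\lambda+t)$ on $[0,L]$ with relative error at most $1/3$. For $\beta=0$, take $q=r_1$. Otherwise take $q=C_\beta\int_0^\infty r_{1+t}\,t^{\beta-1}dt$ and use (6). □

**Theorem 1** *Let $k\ge1$, $d\ge0$, $0\le s\le2d+2$ and $\kappa\ge4(d+1)^2$. There is a deterministic method with $k+d$ products and output in $\mathcal K_k$ that satisfies (5), for $\phi=\lambda^{s-1}$ and $\Lambda=[1,\kappa]$, with*

$$C\lesssim\big(\kappa/(d+1)^2\big)^{\gamma(s)}.$$

*For $d=0$ and $1<s<2$, Algorithm 1 with $\bar\lambda=\kappa$ is such a method.*

*Proof* Positive integers $s$ are covered by Lemma 1. Otherwise write $s=j+\beta$ with $j=\lfloor s\rfloor$, and put $m=2d+1-j\ge0$. Since $m+1\le2d+2\le(j+1)(m+1)$, the number $\varepsilon=(m+1)^2/\kappa$ satisfies $\varepsilon\le1$ and $\varepsilon\asymp(d+1)^2/\kappa$. The weight is homogeneous, so we may rescale $A$ to have $\Lambda=[\varepsilon,(m+1)^2]$. Let $q$ be as in Lemma 4.

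If $j=0$, then $\phi/q\asymp(1+1/\lambda)^{1-s}$, and Lemma 1 applies with $\Psi(D)\le D\lesssim\varepsilon^{s-1}$.

Let $j\ge1$. If $\sigma$ has at most $k$ atoms, CG finds $x^*$. Otherwise consider the model problem for the measure $\sigma'=\lambda^{j-1}q\,\sigma$. On $\Lambda$,

$$(1+\lambda^{\beta-1})\,\lambda^{j-1}q(\lambda)\asymp\lambda^{s-2},$$

so $J\asymp J_\sigma$. The moments of $\sigma'$ of orders $0,\dots,2k$ are known, because $2k+j-1+m=2N$. If $j\ge2$, the moment of order $-1$ is known as well. Apply Proposition 1(a) if $j=1$, and Proposition 1(b) if $j\ge2$.

For $d=0$ and $j=1$, the polynomial $q$ is constant. By Lemma 2(d), $\Phi$ is proportional to $1/H$, and $-\alpha=1-2/s$. So the method is Algorithm 1. □

## 4 Lower bounds and optimality properties

We now construct pairs of problems that no method can tell apart. In one problem of a pair, a good residual polynomial must nearly vanish at a certain small eigenvalue. In the other, every such polynomial is poor.

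### 4.1 Reduction to pairs of measures

Write $\sigma\sim_M\tau$ if the moments of orders $0,\dots,M$ agree. Let $Q(k,l,M)$ be the infimum of the constants $C$ with the following property: for all measures $\sigma\sim_M\tau$ on $\Lambda$, there is $p\in\Pi_l^1$ with

$$J_\sigma(p)\le CJ_{\sigma,k}\quad\text{and}\quad J_\tau(p)\le CJ_{\tau,k}. \tag{11}$$

This quantity is nonincreasing in $l$ and in $M$.

Part (a) of the next lemma uses the classical resisting oracle [7, 12]. Part (b) adapts the reduction to block Krylov information of Chewi et al. [6]; see also [8].

**Lemma 5** *The following inequalities hold.*

a. $\mathcal C_{k,d}(\phi,\Lambda)\ge Q(k,N+1,2N)$.

b. $\mathcal C^{\rm ran}_{k,d}(\phi,\Lambda)\ge Q(k,N+1,4N)$.

*Proof* (a) Let $\sigma\sim_{2N}\tau$. The two measures induce the same semi-inner product on $\Pi_N$. Take $n$ large and fix $\lambda_0\in\Lambda$. While answering the method, we build an isometry $V:\Pi_N\to\mathbb R^n$, starting from a vector $b=V1$ of the correct length.

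Before the $i$-th query, $V$ is defined on $\Pi_{i-1}$. Write $u_i=Vq_i+e_i$ with $q_i\in\Pi_{i-1}$ and $e_i\perp V\Pi_{i-1}$. Extend $V$ isometrically to $\Pi_i$, keeping its range orthogonal to $e_1,\dots,e_i$, and answer $V(\lambda q_i)+\lambda_0e_i$. Write the output as $x=Vq+e$ with $q\in\Pi_N$ and $e\perp V\Pi_N$.

For either $\nu\in\{\sigma,\tau\}$, extend $V$ to an isometry on $L^2(\nu)$ whose range is orthogonal to $e,e_1,\dots,e_N$. Let $A$ act as multiplication by $\lambda$ on this range, and as $\lambda_0I$ on its orthogonal complement. Then $A$ agrees with every answer, and $(A,b)$ has spectral measure $\nu$.

The residual is $Vp-\lambda_0e$, where $p=1-\lambda q\in\Pi^1_{N+1}$ does not depend on $\nu$. Hence $2F_\phi(x)\ge J_\nu(p)$, and (5) implies (11).

(b) Let $\sigma\sim_{4N}\tau$. Split $\mathbb R^n$ into blocks $\mathbb R^m$, one for each point $\lambda$ in the union of the supports, and let $D$ act as $\lambda I$ on that block. For $\nu\in\{\sigma,\tau\}$, let $b_\nu$ have the blocks $\sqrt{\nu(\{\lambda\})}\,e_1$, where $e_1$ is now the first coordinate vector. Fix $b$ with $\|b\|_2=\|b_\nu\|_2$. Run the method on $A=V^\top DV$, where $V$ is uniformly distributed among the orthogonal matrices with $Vb=b_\nu$. We shall let $m\to\infty$.

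We sample $V$ only as it is needed. At each stage it is known on a subspace $E$, initially $\mathbb Rb$. Given the past, it is a uniformly distributed isometry from $E^\perp$ onto $(VE)^\perp$. To apply $V$ to $u_i$, send the direction of the component of $u_i$ in $E^\perp$, if nonzero, to the direction of the component in $(VE)^\perp$ of a fresh standard Gaussian vector $z_i$. To apply $V^\top$ to $DVu_i$, do the same in reverse with a fresh Gaussian vector $z_i'$. Apply $V$ to the output $x$ using $z_{N+1}$.

Let $\mathcal G$ be the Gram matrix of the vectors $D^lb_\nu$ and $D^lz_h$, for $0\le l\le N$ and $1\le h\le N+1$. By induction, after $i$ products the orthonormal basis built for $VE$ consists of combinations of these vectors with $l\le i$. Each step uses only their inner products. So the coefficients of the combinations, the corresponding basis of $E$, and the answers are functions of $\mathcal G$, the $z_h'$ and the random seed. These functions do not depend on $\nu$. In particular,

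$$Vx=q(D)b_\nu+\sum_hq_h(D)z_h,$$

where $q\in\Pi_N$ is such a function. Put $p=1-\lambda q$.

Let $Z_\lambda$ be the $m\times(N+1)$ matrix formed by the $\lambda$-blocks of the $z_h$, and let $\zeta_\lambda$ be its first row. The matrix $\mathcal G$ is determined by the common moments, the matrices $Z_\lambda^\top Z_\lambda$, and the sums

$$\sum_\lambda\lambda^l\sqrt{\nu(\{\lambda\})}\,\zeta_\lambda,\qquad0\le l\le2N. \tag{12}$$

Given $Z_\lambda^\top Z_\lambda$, the row $\zeta_\lambda$ is distributed as $\sqrt m\,o\,(Z_\lambda^\top Z_\lambda/m)^{1/2}$, where $o$ consists of $N+1$ coordinates of a uniform unit vector in $\mathbb R^m$. The density of $\sqrt m\,o$ converges locally uniformly to the standard Gaussian density, and $Z_\lambda^\top Z_\lambda/m\to I$ in probability.

By Scheffé's lemma, we may therefore replace the $\zeta_\lambda$ by fresh independent standard Gaussian rows, at a cost $o(1)$ in total variation. The sums (12) then become centered Gaussian, with covariances given by moments of order at most $4N$. Hence the laws of $p$ for $\nu=\sigma$ and $\nu=\tau$ differ by $o(1)$ in total variation.

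Finally, the $\lambda$-block of $V(b-Ax)$ is $p(\lambda)\sqrt{\nu(\{\lambda\})}\,e_1$ plus a vector in the range of $Z_\lambda$. The distance from $e_1$ to that range tends to $1$ in probability. Suppose the method achieves (5) with probability at least $2/3$, and let $C'>C$. Then, for each $\nu$, the inequality $J_\nu(p)\le C'J_{\nu,k}$ has probability at least $2/3-o(1)$. Since the two laws of $p$ nearly coincide, some $p$ satisfies both inequalities. □

Next we show that the problem does not become easier as $k$ grows.

**Lemma 6** $Q(k+1,l+1,M+2)\ge Q(k,l,M)$.

*Proof* Let $C>Q(k+1,l+1,M+2)$ and $\sigma\sim_M\tau$. Choose an interior point $y$ of $\Lambda$ outside both supports. For small $\eta>0$, the polynomial

$$w_\eta=\Big(1-\frac\lambda y\Big)\Big(1-\frac{\lambda}{y+\eta}\Big)$$

is positive on the supports. Dividing $P\in\Pi_{M+2}$ by $w_\eta$, with remainder, gives

$$\int\frac{P}{w_\eta}\,d(\sigma-\tau)=\alpha_0P(y)+\alpha_1P(y+\eta),$$

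where $\alpha_0,\alpha_1=O(1/\eta)$ do not depend on $P$. For small $\eta$, the measures

$$\sigma'=\frac{\sigma}{w_\eta}+\eta^{-2}\delta_y+|\alpha_1|\delta_{y+\eta},$$

$$\tau'=\frac{\tau}{w_\eta}+(\eta^{-2}+\alpha_0)\delta_y+(|\alpha_1|+\alpha_1)\delta_{y+\eta}$$

are therefore positive and satisfy $\sigma'\sim_{M+2}\tau'$. Testing with $(1-\lambda/y)p$ for $p\in\Pi_k^1$ shows that $\limsup_{\eta\to0}J_{\sigma',k+1}\le J_{\sigma,k}$, and likewise for $\tau$.

Let $p_\eta\in\Pi_{l+1}^1$ satisfy (11) for $\sigma',\tau'$ at index $k+1$. Then $p_\eta(y)\to0$, and $p_\eta$ stays bounded on the supports of $\sigma$ and $\tau$. So do the polynomials

$$\frac{p_\eta(\lambda)-p_\eta(y)\lambda/y}{1-\lambda/y}\in\Pi_l^1 .$$

The restrictions of $\Pi_l^1$ to a finite set form a closed affine space. Hence a subsequence converges on the supports to some $p\in\Pi_l^1$, and this $p$ satisfies (11) for $\sigma$ and $\tau$. □

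Put $Q_M=Q(1,M,M)$. Lemma 5, followed by $k-1$ applications of Lemma 6 and by monotonicity, yields

$$\mathcal C_{k,d}(\phi,\Lambda)\ge Q_{2d+2},\qquad\mathcal C^{\rm ran}_{k,d}(\phi,\Lambda)\ge Q_{4N}. \tag{13}$$

### 4.2 Characterization of the weights

**Proposition 2** *If $\Lambda=(0,\infty)$ and $M\ge2$, then $Q_M\ge\Psi\big(\sqrt{\Delta_{M-1}(\phi)}\big)$, with $\Psi(\infty)=\infty$.*

*Proof* We may assume that $Q_M$ is finite. Let $C>Q_M$.

*Step 1: for every pair $\sigma\sim_M\tau$, (11) holds at $k=1$ with some $p\in\Pi_1^1$.* For large $T$, add to both measures

$$\sum_{i=1}^{M+1}T^{-3}\frac{iT}{\phi(iT)}\,\delta_{iT}.$$

This raises $J_{\sigma,1}$ and $J_{\tau,1}$ by $O(1/T)$. Let $p_T\in\Pi_M^1$ satisfy (11) for the new pair. Then $p_T(iT)=O(T^{3/2})$ for $1\le i\le M+1$. By interpolation, the coefficient of $\lambda^j$ in $p_T$ is $O(T^{3/2-j})$, which tends to zero for $j\ge2$. The linear coefficient stays bounded, because $p_T$ is bounded on the support of $\sigma$. Any limit point of $p_T$ is the required polynomial.

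*Step 2: $\phi$ is bounded along some sequence $\theta\to0$.* Lagrange interpolation gives

$$P(\theta)-P(2\theta)=\sum_{i=1}^{M+1}\alpha_iP(i),\qquad P\in\Pi_M,$$

with $\alpha_i=O(\theta)$. Thus

$$\sigma=\delta_\theta+\sum_i|\alpha_i|\delta_i\quad\text{and}\quad\tau=\delta_{2\theta}+\sum_i(|\alpha_i|+\alpha_i)\delta_i$$

satisfy $\sigma\sim_M\tau$. Testing with $1-\lambda/\theta$ and $1-\lambda/(2\theta)$ shows that $J_{\sigma,1}$ and $J_{\tau,1}$ are $O(1/\theta)$. Every $p\in\Pi_1^1$ has $2p(\theta)-p(2\theta)=1$, so

$$\max\{J_\sigma(p),J_\tau(p)\}\ge\frac{\min\{\phi(\theta),\phi(2\theta)\}}{18\,\theta}.$$

By Step 1, the minimum on the right stays bounded as $\theta\to0$.

*Step 3: if $\nu_1\sim_{M-1}\nu_2$ and $I_i=\int\phi\,d\nu_i$, then $\Psi(\sqrt{I_1/I_2})\le C$.* Let $w=\sqrt{I_1I_2}$, and let $\theta\to0$ along the sequence of Step 2. The measures

$$\sigma_i=\frac{\nu_i}{\lambda-\theta}+\Big(\frac{w}{\theta\phi(\theta)}-\int\frac{d\nu_i}{\lambda-\theta}\Big)\delta_\theta$$

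are eventually positive. They satisfy $\sigma_1\sim_M\sigma_2$, because

$$\int P\,d\sigma_i=\int\frac{P(\lambda)-P(\theta)}{\lambda-\theta}\,d\nu_i+\frac{wP(\theta)}{\theta\phi(\theta)}.$$

As quadratics in $a$, the functions $\theta^2J_{\sigma_i}(1-a\lambda/\theta)$ converge coefficientwise to $w(1-a)^2+I_ia^2$. This limit is coercive, and its minimum is $(1/w+1/I_i)^{-1}$. Put $t=\sqrt{I_1/I_2}$. By Step 1 and passage to the limit, some $a$ satisfies both

$$(1+t^{-1})(1-a)^2+(1+t)a^2\le C,$$

$$(1+t)(1-a)^2+(1+t^{-1})a^2\le C.$$

Averaging and using $(1-a)^2+a^2\ge1/2$ gives $C\ge(2+t+t^{-1})/4=\Psi(t)$.

*Step 4: duality.* Step 3 with $\nu_1=\nu_2$ gives $C\ge1$. Define $D\ge1$ by $\Psi(\sqrt D)=C$. Since $\Psi$ increases on $[1,\infty)$, Step 3 shows that

$$\int\phi\,d\nu_1\le D\int\phi\,d\nu_2\qquad\text{whenever }\nu_1\sim_{M-1}\nu_2.$$

By Farkas' lemma, the inequalities $\phi\le q\le D\phi$ have a solution $q\in\Pi_{M-1}$ on every finite subset of $(0,\infty)$. The solution set is compact once the subset has at least $M$ points. By the finite intersection property, one polynomial works on all of $(0,\infty)$. Hence $\Delta_{M-1}(\phi)\le D$. □

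**Theorem 2** *Let $\phi$ be a weight, $k\ge1$, $d\ge0$ and $\Lambda=(0,\infty)$. Then*

$$\Psi\Big(\sqrt{\Delta_{2d+1}(\phi)}\Big)\le\mathcal C_{k,d}(\phi,\Lambda)\le\Psi\big(\Delta_{2d+1}(\phi)\big),$$

*and $\mathcal C^{\rm ran}_{k,d}(\phi,\Lambda)\ge\Psi\big(\sqrt{\Delta_{4(k+d)-1}(\phi)}\big)$. In particular:*

a. *A deterministic method with $k+d$ products can achieve (5) with $C=1$ if and only if $\phi\in\Pi_{2d+1}$.*

b. *It can achieve (5) with some finite $C$ if and only if $\phi(\lambda)/(\lambda^i+\lambda^j)$ is bounded above and away from zero for some integers $0\le i\le j\le2d+1$.*

c. *If this boundedness fails for all integers $0\le i\le j$, then no method, deterministic or randomized, achieves a finite $C$ with any fixed number of products.*

*Proof* The inequalities follow from Lemma 1, (13) and Proposition 2.

For (a), if $\Delta_{2d+1}(\phi)=1$, then $\phi$ is a pointwise limit of elements of $\Pi_{2d+1}$, and so belongs to $\Pi_{2d+1}$. The converse is in Lemma 1.

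For (b) and (c), a polynomial that is positive on $(0,\infty)$ lies between two positive multiples of $\lambda^i+\lambda^j$, where $i$ and $j$ are its lowest and highest exponents. □

**Corollary 1** *Fix $k\ge1$ and a weight $\phi$. Some deterministic method with $k$ products returns a point with $F_\phi(x)\le\min_{\mathcal K_k}F_\phi$ on every problem (1) if and only if $\phi$ is a positive multiple of $(1-\mu)+2\mu\lambda$ for some $\mu\in[0,1]$.*

*Proof* These are the elements of $\Pi_1$ that are positive on $(0,\infty)$. □

### 4.3 The sharp exponent for the $A^s$-norms

Let $\phi=\lambda^{s-1}$ with $s\ge0$. On a bounded interval we can no longer send atoms to infinity. Instead we use a background measure that hides small eigenvalues from the first $M$ moments.

Write $\|P\|$ for the maximum of $|P|$ on the complex unit disc. By Cauchy's formula, divided differences on nodes in $[0,1/2]$ satisfy

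$$|P[z_1,\dots,z_l]|\le2^l\|P\|. \tag{14}$$

**Lemma 7** *For each $M\ge2$ there is a measure $\omega$ on $[1,M^2]$ with the following properties.*

a. *$J_\omega(1)\lesssim1$, and $J_\omega(1-\lambda/\theta)\lesssim\theta^{-2}$ for $0<\theta\le1$.*

b. *$\|p\|^2\lesssim J_\omega(p)$ for $p\in\Pi_M$.*

c. *Let $\xi=\xi^+-\xi^-$ be the signed measure representing a divided difference on at most $s+2$ distinct nodes in $(0,1/2]$. Then there are measures $\omega^\pm\asymp\omega$ with $\xi^-+\omega^-\sim_M\xi^++\omega^+$.*

*Proof* Let $r=\lceil s\rceil+3$. Take as nodes the points $1+l/r$ for $0\le l\le r$ and the squares $i^2$ for $2\le i\le M$. Let $L_u$ be the Lagrange polynomial of the node $u$, and put $\omega=\sum_u\|L_u\|\delta_u$.

For $u\in[1,2]$,

$$\|L_u\|\le(3r)^r\prod_{l\ge2}\frac{l^2+1}{l^2-2}\lesssim1.$$

For $u=i^2$ we use

$$\prod_{1\le l\le M,\ l\ne i}\frac{l^2}{|l^2-i^2|}=\frac{2(M!)^2}{(M-i)!\,(M+i)!}\le2,$$

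which gives

$$\|L_{i^2}\|\le\Big(\frac3{i^2-2}\Big)^{r+1}\,2(i^2-1)\prod_{l\ge2}(1+l^{-2})\lesssim i^{-2r}.$$

Hence $\int\lambda^{s+2}d\omega\lesssim1$, and (a) follows.

There are more than $M$ nodes, so $p=\sum_up(u)L_u$ for $p\in\Pi_M$. Therefore

$$\|p\|^2\le\Big(\int|p|\,d\omega\Big)^2\le J_\omega(p)\int\lambda^{2-s}d\omega,$$

which proves (b).

For (c), the signed measure $\xi'=\sum_u(\int L_u\,d\xi)\,\delta_u$ has the same moments as $\xi$ up to order $M$. By (14), $|\xi'|\le\eta\omega$ with $\eta=2^{s+2}$. Take $\omega^+=2\eta\omega$ and $\omega^-=2\eta\omega+\xi'$. □

**Proposition 3** *If $s\ge0$, $M\ge2$ and $\Lambda=[1,\kappa]$ with $\kappa\ge M^2$, then $Q_M\gtrsim(\kappa/M^2)^{\gamma(s)}$.*

*Proof* Rescale so that $\Lambda=[\varepsilon,M^2]$ with $\varepsilon=M^2/\kappa$. Let $C>Q_M$ and $\rho=\varepsilon^{-\gamma(s)}$. For each pair below, $p\in\Pi_M^1$ denotes a polynomial that satisfies (11) at $k=1$.

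Taking $\sigma=\tau=\omega$ gives $1\le\|p\|^2\lesssim CJ_\omega(1)\lesssim C$. This settles the positive integers $s$. It also lets us assume that $\varepsilon$ is smaller than any given constant depending on $s$.

*Case $0\le s<1$.* Apply Lemma 7(c) to the nodes $\varepsilon$ and $2\varepsilon$. We obtain the pair

$$\sigma=\varepsilon^{-1}\delta_\varepsilon+\omega^-,\qquad\tau=\varepsilon^{-1}\delta_{2\varepsilon}+\omega^+.$$

By Lemma 7(a), $J_{\sigma,1},J_{\tau,1}\lesssim\varepsilon^{-2}$. Hence $p(\varepsilon)^2,p(2\varepsilon)^2\lesssim C\varepsilon^{1-s}$ and $\|p\|^2\lesssim C\varepsilon^{-2}$. By (14),

$$1=2p(\varepsilon)-p(2\varepsilon)+2\varepsilon^2p[0,\varepsilon,2\varepsilon]\lesssim\sqrt C\,\big(\varepsilon^{(1-s)/2}+\varepsilon\big),$$

so $C\gtrsim\rho$.

*Case $s=j+\beta$ with $j\ge1$ an integer and $0<\beta<1$.* Put

$$\theta=(j+1)\varepsilon,\qquad u=\varepsilon^{2\beta/\min\{s,2\}}.$$

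The exponent of $u$ lies in $(0,1)$, so we may assume $2\theta\le u\le1/2$. Comparing exponents gives

$$u^{\beta-1}=\rho^2,\qquad\rho\varepsilon^2\le u^2\le\rho^{-1},\qquad\frac{\varepsilon^\beta}{u}=\begin{cases}\rho,&j=1,\\1,&j\ge2.\end{cases} \tag{15}$$

Let $\xi$ be the divided difference on the nodes $\varepsilon,2\varepsilon,\dots,(j+1)\varepsilon,u$. With $\omega^\pm$ from Lemma 7(c), set

$$\sigma=\xi^-+\omega^-+\rho\varepsilon^{-s}\delta_\theta,\qquad\tau=\xi^++\omega^++\rho\varepsilon^{-s}\delta_\theta .$$

Then $\sigma\sim_M\tau$. After multiplication by $\lambda^{s-2}$, the atoms outside the background have the following sizes.

- The added atom at $\theta$ has size $\asymp\rho\varepsilon^{-2}$.
- The atom of $\xi$ at $u$ is positive, with mass $\asymp u^{-j-1}$. Its size is $\asymp u^{\beta-3}=\rho^2u^{-2}$.
- The other atoms of $\xi$ have masses of modulus $\asymp\varepsilon^{-j}/u$, and sizes $\asymp\varepsilon^{\beta-2}/u$. If $j=1$, the only negative one lies at $\theta$.

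By (15) and Lemma 7(a),

$$J_{\sigma,1}\le J_\sigma(1-\lambda/\theta)\lesssim\varepsilon^{-2},\qquad J_{\tau,1}\le J_\tau(1)\lesssim\rho\varepsilon^{-2}.$$

The inequality (11) for $\sigma$ gives $p(\theta)^2\lesssim C/\rho$ and $\|p\|^2\lesssim C\varepsilon^{-2}$. The one for $\tau$ gives $p(u)^2\lesssim(C/\rho)(u/\varepsilon)^2$. Newton's interpolation formula, (14) and (15) now yield

$$\frac12\le1-\frac\theta u=p(\theta)-\frac\theta u\,p(u)+\theta(u-\theta)\,p[0,\theta,u]\lesssim\sqrt{C/\rho}+u\sqrt C\lesssim\sqrt{C/\rho}.$$

Hence $C\gtrsim\rho$. □

**Theorem 3** *Let $k\ge1$, $d\ge0$, $0\le s\le2d+2$ and $\kappa\ge4(d+1)^2$. Then*

$$\mathcal C_{k,d}\big(\lambda^{s-1},[1,\kappa]\big)\asymp\Big(\frac{\kappa}{(d+1)^2}\Big)^{\gamma(s)},$$

*with $\gamma$ as in (4) and constants that depend only on $s$. The lower bound holds for every $s\ge0$. For $s\ge0$ and $\kappa\ge16(k+d)^2$, we also have*

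$$\mathcal C^{\rm ran}_{k,d}\big(\lambda^{s-1},[1,\kappa]\big)\gtrsim\Big(\frac{\kappa}{(k+d)^2}\Big)^{\gamma(s)}.$$

*Proof* Combine Theorem 1, (13) and Proposition 3. □

## 5 Examples and comparisons

We first compare Algorithm 1 with the fixed members of the family. Let $s=1+\beta$ with $0<\beta<1$, and let $\Lambda=[1,\kappa]$.

Suppose that $q=q_0+q_1\lambda$, with $q_0,q_1\ge0$, satisfies $q\le\lambda^\beta\le Dq$ on $\Lambda$. The endpoints give $q_0\le1$ and $q_1\le\kappa^{\beta-1}$. The point $\lambda=\kappa^{1-\beta}$ then gives $D\ge\kappa^{\beta(1-\beta)}/2$. Conversely, $q=(1+\kappa^{\beta-1}\lambda)/2$ works with $D=2\kappa^{\beta(1-\beta)}$.

By Lemma 1, the best fixed $\mu$ loses a factor of order $\kappa^{(s-1)(2-s)}$, even when it is tuned to $k$, $s$ and $\kappa$. Algorithm 1 divides this exponent by $s$. Table 1 lists some values, all of which follow from Lemma 1 and Theorem 3.

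**Table 1** Exponent of $\kappa$ in the worst-case factor for the squared $A^s$-norm, with $d=0$

| $s$ | CG | MINRES, DWGM | Best fixed $\mu$ | Best method |
|---|---|---|---|---|
| 0 | 1 | 2 | 1 | 1 |
| 1 | 0 | 1 | 0 | 0 |
| 5/4 | 1/4 | 3/4 | 3/16 | 3/20 |
| 3/2 | 1/2 | 1/2 | 1/4 | 1/6 |
| 7/4 | 3/4 | 1/4 | 3/16 | 3/28 |
| 2 | 1 | 0 | 0 | 0 |

The hardest norm between those of CG and MINRES is $s=\sqrt2$, where $\gamma(s)=3-2\sqrt2$.

Next, consider the number of additional products that a deterministic method needs to reach a factor independent of $\kappa$. If $s$ is a positive integer, $d=\lceil s/2\rceil-1$ gives exact optimality. For every other $s\ge0$, Theorem 3 shows that $d$ of order $\sqrt\kappa$ is necessary and sufficient, for each $k$.

Finally, the Moreau envelope $e_rf$ with $r>0$ satisfies

$$e_rf(x)-f(x^*)=\tfrac12\nabla f(x)^\top\big(A^{-1}-(A+rI)^{-1}\big)\nabla f(x).$$

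Its weight $r/(\lambda+r)$ tends to zero at infinity. By Theorem 2(c), no fixed number of products minimizes this gap on $\mathcal K_k$ within a constant factor for all problems (1). Some simplification of the envelope, such as the one made in [13], is therefore unavoidable.

## 6 Concluding remarks and perspectives

We have shown that, over all positive definite problems, the best deterministic factor in a weighted norm is controlled from both sides by the multiplicative distance from the weight to the polynomials of degree $2d+1$. With one product per iteration, exact optimality is possible precisely for the GDWGM merit functions. The same family gives the optimal order for every $A^s$-norm with $0\le s\le2$. CG does so for $s\le1$, DWGM for $s=2$, and Algorithm 1 in between.

Several questions remain open. We have not determined the exact value of $\mathcal C$ between the bounds in (3), nor the sharp exponent for $s>2d+2$. Our randomized bounds give the correct power of $\kappa$ for fixed $k$ and $d$ in the range of Theorem 3. They do not decide whether randomization can raise the degree threshold $2d+1$.

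The analysis concerns worst cases in exact arithmetic, and we report no numerical experiments. The behavior of Algorithm 1 in floating-point arithmetic remains to be studied, as does a version with short recurrences.

## References

1. Amsel, N., Chen, T., Greenbaum, A., Musco, C., Musco, C.: Nearly optimal approximation of matrix functions by the Lanczos method. In: Advances in Neural Information Processing Systems (2024)
2. Andreani, R., Raydan, M.: Properties of the delayed weighted gradient method. Comput. Optim. Appl. **78**, 167–180 (2021)
3. Ashby, S.F., Manteuffel, T.A., Saylor, P.E.: A taxonomy for conjugate gradient methods. SIAM J. Numer. Anal. **27**, 1542–1568 (1990)
4. Chen, T., Greenbaum, A., Musco, C., Musco, C.: Low-memory Krylov subspace methods for optimal rational matrix function approximation. SIAM J. Matrix Anal. Appl. **44**, 670–692 (2023)
5. Chen, T., Persson, D.: Optimal near-optimality bounds for the Lanczos method for matrix functions. arXiv:2608.07160 (2026)
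6. Chewi, S., de Dios Pont, J., Li, J., Lu, C., Narayanan, S.: Query lower bounds for log-concave sampling. J. ACM **71**(4) (2024)
7. Chou, A.W.: On the optimality of Krylov information. J. Complexity **3**, 26–40 (1987)
8. Dereziński, M., Epperly, E.N., Meyer, R.A.: The matrix-vector complexity of $Ax=b$. arXiv:2602.04842 (2026)
9. Faber, V., Manteuffel, T.: Necessary and sufficient conditions for the existence of a conjugate gradient method. SIAM J. Numer. Anal. **21**, 352–362 (1984)
10. Golub, G.H., Meurant, G.: Matrices, Moments and Quadrature with Applications. Princeton University Press, Princeton (2010)
11. Hestenes, M.R., Stiefel, E.: Methods of conjugate gradients for solving linear systems. J. Res. Nat. Bur. Stand. **49**, 409–436 (1952)
12. Nemirovsky, A.S.: Information-based complexity of linear operator equations. J. Complexity **8**, 153–175 (1992)
13. Oviedo, H., Andreani, R., Raydan, M.: A family of optimal weighted conjugate-gradient-type methods for strictly convex quadratic minimization. Numer. Algorithms, https://doi.org/10.1007/s11075-021-01228-0 (2021)
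14. Oviedo-Leon, H.F.: A delayed weighted gradient method for strictly convex quadratic minimization. Comput. Optim. Appl. **74**, 729–746 (2019)
15. Paige, C.C., Saunders, M.A.: Solution of sparse indefinite systems of linear equations. SIAM J. Numer. Anal. **12**, 617–629 (1975)
16. Schweitzer, M.: Near instance optimality of the Lanczos method for Stieltjes and related matrix functions. SIAM J. Matrix Anal. Appl. **46**(3) (2025)
17. Traub, J.F., Woźniakowski, H.: On the optimal solution of large linear systems. J. ACM **31**, 545–559 (1984)
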